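# Right Bregman proximal gradient on convex problems: counterexamples and a logarithmic lower bound

Claude

*Autonomous unpublished manuscript*

**Abstract.** The right Bregman proximal gradient method (R-BPG) of Modrzyk, Bretin and Maxim decreases convex objectives that are relatively $L$-smooth in mirror coordinates. It has rate $\mathcal O(1/k)$ for the Poisson likelihood with the entropy as potential, and its general convergence was left open. We give three negative results, all with zero regularizer. First, for an explicit potential and a linear objective in the plane, R-BPG converges to a non-minimizer from every starting point and for every constant step size $\tau\le1/L$. Second, for every positive nonincreasing sequence with $\sum_k\varepsilon_k/k<\infty$, there are a planar linear problem and a starting point for which all step sizes with $\sup_k\tau_k<1/L$ leave a gap of at least $\varepsilon_k$ for all large $k$. This summability condition is exact for strongly convex potentials under two-sided smoothness. Mirror descent has rate $\mathcal O(1/k)$ on both examples. Third, for Poisson problems with a suitable nondegenerate stationary point on the boundary, an arbitrarily small relative change in the Hessian of the entropy makes R-BPG converge to a non-minimizer from a set of positive measure.

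## 1 Introduction

In photon-limited imaging, one estimates $x\in\mathbb R^n_+$ from counts $y$ by minimizing the Poisson negative log-likelihood
$$
f(x)=\sum_{j=1}^m\big[(Ax)_j-y_j\log (Ax)_j\big],\qquad A\in\mathbb R_+^{m\times n},\tag{1.1}
$$
possibly with a convex regularizer $g$. Modrzyk, Bretin and Maxim [12] placed the Richardson–Lucy updates for this problem inside a general scheme. Given a Legendre potential $\varphi$ with Bregman divergence $D_\varphi$, their method R-BPG is
$$
x^{(k+1)}=\arg\min_u\big\{\tau g(u)+D_\varphi(z^{(k)}\,\|\,u)\big\},\qquad z^{(k)}=x^{(k)}-\tau[\nabla^2\varphi(x^{(k)})]^{-1}\nabla f(x^{(k)}).
$$
Their main hypothesis is that $f\circ\nabla\varphi^*$ is $L$-smooth relative to $\varphi^*$, that is,
$$
\nabla^2f-\nabla^3\varphi\big[[\nabla^2\varphi]^{-1}\nabla f\big]\preceq L\nabla^2\varphi .\tag{1.2}
$$
They show that the objective decreases when $\tau\le1/L$. For (1.1) and the entropy they obtain the rate $\mathcal O(1/k)$, extending a result of Zhao [16]. They leave open both rates and convergence of the iterates for general convex problems.

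There are reasons to expect a positive answer. For $g=0$, R-BPG is natural gradient descent, and it discretizes the same flow as mirror descent [8]. The flow has rate $\mathcal O(1/t)$ when $\varphi$ is finite at a minimizer [1], and mirror descent has rate $\mathcal O(1/k)$ under ordinary relative smoothness [3, 10]. Léger and Aubin-Frankowski [9] introduced (1.2) for natural gradient descent and proved the rate $\mathcal O(1/k)$ when $f\circ\nabla\varphi^*$ is convex. Bomze et al. [5] proved convergence to the solution set for convex $f$ with Lipschitz gradient, Armijo steps and a class of separable potentials.

The closest negative results concern affine scaling, which can converge to a non-optimal boundary point, as shown by Vanderbei [15], Mascarenhas [11] and Muramatsu [13]. Our first example borrows from [15, 13] the idea that tangent steps can stall against a curved boundary. Those works use rescaled steps and logarithmic barriers, which are infinite at the solution, and they do not address (1.2). For standard Bregman methods the known obstructions are milder. The worst-case rate is of order $1/k$ [7], iterates may fail to converge while their values converge [4], and a non-optimal boundary point can retain the iterates for any finite time [6].

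We answer the general question of [12] negatively, and we determine how much step-size control can recover for strongly convex potentials under the two-sided form of (1.2). Every example satisfies all the standing assumptions of [12], with a potential that is finite at the solution.

*Table 1. Results of this paper, all for $g=0$.*

| Setting | For comparison | R-BPG |
|---|---|---|
| A linear problem in $\mathbb R^2$, constant step | Mirror descent: $\mathcal O(1/k)$ | Wrong limit from every start (Theorem 3.2) |
| Linear problems in $\mathbb R^2$, any steps with $\sup\tau_k<1/L$ | Mirror descent: $\mathcal O(1/k)$ | Gap can exceed $1/(\log k\,(\log\log k)^2)$ (Theorem 4.4) |
| Convex $f$, strongly convex $\varphi$, two-sided (1.2) | Flow: $\mathcal O(1/t)$ | Gap $o(1/\log k)$ with small harmonic steps (Theorem 4.6) |
| Poisson problems satisfying Assumption 5.1 | Exact entropy: $\mathcal O(1/k)$ | Wrong limit on a set of positive measure, for a potential near the entropy (Theorem 5.3) |

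### 1.1 Outline of the paper

Section 2 fixes the assumptions. Section 3 gives the counterexample for constant steps. Section 4 proves the logarithmic lower bound and its converse. Section 5 treats the Poisson likelihood, and Section 6 discusses what remains open. Two verifications of (1.2) are deferred to Appendix A.

## 2 Problem setting and assumptions

We take $g=0$ throughout, so the proximal step is the identity. Write
$$
U=\operatorname{int\,dom}\varphi,\qquad H=\nabla^2\varphi,\qquad v=H^{-1}\nabla f,
$$
and let $J$ be the Jacobian of $v$. With variable step sizes, R-BPG reads
$$
x^{(k+1)}=x^{(k)}-\tau_kv(x^{(k)}),\qquad x^{(0)}\in U.\tag{2.1}
$$
We use standard facts on Legendre functions from [14, §26].

**Definition 2.1 (Admissible pair).** The pair $(f,\varphi)$ is *$L$-admissible* if the following hold.

1. $\varphi$ is of Legendre type and $\mathcal C^3$ on $U$, with $H\succ0$ and $\operatorname{dom}\varphi^*=\mathbb R^n$.
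2. $f$ is proper, lower semicontinuous, convex, and $\mathcal C^2$ on $U$. It attains its minimum $f^\star$ over $\overline U$ at a point $x^\star\in\operatorname{dom}\varphi$.
3. Condition (1.2) holds on $U$.
4. $x-\tau v(x)\in U$ whenever $x\in U$ and $0<\tau\le1/L$.

The pair is *two-sided* if the left side of (1.2) is also $\succeq-LH$.

Differentiating $Hv=\nabla f$ gives
$$
HJ=\nabla^2f-\nabla^3\varphi[v].\tag{2.2}
$$
Thus $J$ is self-adjoint for the inner product defined by $H$, and the two-sided condition says that its eigenvalues lie in $[-L,L]$. If $F=f\circ\nabla\varphi^*$, then $v=\nabla F\circ\nabla\varphi$. The two-sided condition is therefore also equivalent to $-L\nabla^2\varphi^*\preceq\nabla^2F\preceq L\nabla^2\varphi^*$.

**Lemma 2.2.** *An $L$-admissible pair, with $g=0$, satisfies Assumptions 4.1–4.3 of [12] for every $\tau\in(0,1/L]$. In particular, $f(x^{(k)})$ is nonincreasing when all $\tau_k\le1/L$.*

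*Proof.* Condition (1.2) is relative smoothness in mirror coordinates [12, Proposition 3.2]. The only other requirement that is not immediate is that $D_\varphi(z\|\cdot)$ have compact sublevel sets in $U$ for each $z\in U$. These sets are the images under $\nabla\varphi^*$ of sublevel sets of $\varphi^*-\langle z,\cdot\rangle$. This function is continuous, and it is coercive because $z\in U$. The descent property is [12, Proposition 4.7], applied to each step. ∎

A linear $f$ is smooth relative to $\varphi$, in the ordinary sense, with any constant. Mirror descent with any step $\tau>0$ then satisfies $f(x^{(k)})-f^\star\le D_\varphi(x^\star\|x^{(0)})/(\tau k)$ [3, 10]. This applies to the examples of the next two sections.

## 3 Non-convergence with constant step sizes

Write $x=(s,u)$ and take $f(s,u)=u$. On $\{s\ge0,\ u\ge s^4\}$, define
$$
\varphi(s,u)=s\log s-s+u\log u-u-\sqrt{u^2-s^8},\tag{3.1}
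$$
and set $\varphi=+\infty$ elsewhere. The unique minimizer of $f$ on this domain is the origin. On $U$, let
$$
\rho=\frac{s^4}{u},\quad w=\sqrt{1-\rho^2},\quad Q=\frac{s^3\rho}{w},\quad a=\frac{\rho^2}{w}\Big(\frac34+\frac1{16Q}\Big),\quad b=\frac{\rho^2}{w^3}.
$$

**Lemma 3.1 (Admissibility).** *This pair is two-sided and $8$-admissible. Moreover, $v=(s\alpha/4,\,u\beta)$, where $\beta=\alpha+\gamma$ and $(\alpha,\gamma,1-\beta)$ is the probability vector proportional to $(1/a,1/b,1)$.*

The proof is in Appendix A.1.

**Theorem 3.2.** *For this pair, let $x^{(0)}\in U$ be arbitrary. Let $\tau_k\in(0,1/8]$ be constant or, more generally, satisfy $\inf_k(k+1)^\theta\tau_k>0$ for some $\theta\in[0,1/2)$. Then R-BPG converges to a point $(\bar s,\bar s^4)$ with $\bar s>0$. In particular, $\lim_k f(x^{(k)})>f^\star$.*

*Proof.* One step gives $s^+=s(1-\tau\alpha/4)$ and $u^+=u(1-\tau\beta)$. Since $\beta\ge\alpha$,
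$$
\log\frac{\rho^+}{\rho}=\sum_{l\ge1}\frac{\tau^l}{l}\big(\beta^l-4^{1-l}\alpha^l\big)\ge\tau\gamma+\frac38\tau^2\alpha^2 .
$$
As a function of $\log\rho$, the quantity $\log(\rho/w)$ is convex with derivative $1/w^2$. Also $\gamma=\alpha a/b\ge\frac34w^2\alpha$. Using $\log(1-t)\ge-t-t^2$ on $[0,1/2]$, we obtain
$$
\log\frac{Q^+}{Q}\ge\frac{\tau\gamma+\frac38\tau^2\alpha^2}{w^2}-\frac34\tau\alpha-\frac3{16}\tau^2\alpha^2\ge\frac{3\tau^2\alpha^2}{16w^2}.\tag{3.2}
$$
Hence $\rho_k$ and $Q_k$ increase, while $s_k$ decreases.

Put $M=\frac34+\frac1{16Q_0}$. Along the iterates, $1/\alpha=1+a+a/b\le(1+2M)/w$. By (3.2), $Q_k\ge Q_0\exp(ck^{1-2\theta})$ for some $c>0$. On the other hand,
$$
\alpha_k\le\frac1{a_k}\le\frac{4w_k}{3\rho_k^2}\le\frac{4s_0^3}{3\rho_0Q_k}.
$$
So $\sum_k\alpha_k<\infty$, and $s_k$ has a positive limit $\bar s$. Finally $w_k\le s_0^3/Q_k\to0$, which gives $u_k\to\bar s^4$. ∎

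## 4 Convergence rates with variable step sizes

Theorem 3.2 leaves open whether well-chosen steps restore a polynomial rate. The lower bound below holds for all step sequences in the stated range, so it covers line searches and other adaptive rules in that range.

### 4.1 Construction of the potential

The domain will be a polygon with infinitely many sides, grouped in nearly parallel pairs. The flow keeps the second mirror coordinate constant. A discrete step along a pair increases that coordinate sharply, and this delays the motion along the next pair.

Let $(W_j)_{j\ge1}$ satisfy
$$
W_j\ge4^{-j},\qquad W_{j+1}\le\tfrac34W_j,\qquad\sum_j2^jW_j<\infty,\tag{4.1}
$$
and put $\kappa_j=\exp(-2^j/5)$. Define triples indexed by $i\ge2$ through
$$
(w_{2j},\theta_{2j},b_{2j})=(W_j,\,j,\,2^j),\qquad(w_{2j+1},\theta_{2j+1},b_{2j+1})=(W_j,\,j+\kappa_j,\,2^j+1).
$$
Let $a_i=(1,\theta_i)$ and $r_i(\eta)=\langle a_i,\eta\rangle+b_i$. We take $f(x)=x_1$ and define $\varphi$ by its conjugate
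$$
\varphi^*(\eta)=\sum_{i\ge2}w_i\log\big(1+e^{r_i(\eta)}\big).\tag{4.2}
$$
Write $\pi(r)=1/(1+e^{-r})$, $\pi_i=\pi(r_i)$ and $q_i=1-\pi_i$. When $\eta_2\ge0$, the sequence $(r_i)$ is increasing. Also $\sum_{i\ge p}w_i\le8w_p$ for every $p$.

**Lemma 4.1 (Admissibility).** *This pair is two-sided and $1$-admissible. The potential is strongly convex, $\mathcal C^\infty$ on $U$, and bounded on its compact domain. The unique minimizer is $x^\star=0$.*

*Proof.* By (4.1), the series (4.2) and its derivatives converge locally uniformly. Its Hessian $\sum w_i\pi'(r_i)a_ia_i^\top$ is positive definite and bounded. So $\varphi$ is Legendre, smooth on $U$ and strongly convex.

The support function of the compact set $Z=\{\sum w_ip_ia_i:0\le p_i\le1\}$ differs from $\varphi^*$ by at most $\sum w_i(b_i+\log2)$. Hence $\operatorname{dom}\varphi=Z$ and $\varphi$ is bounded there. The function $x_1$ is nonnegative on $Z$ and vanishes only at $0$.

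Here $F=\sum w_i\pi(r_i)$, so the two-sided condition follows from the logistic inequality $|\pi''|\le\pi'$ (see [2]). Finally, if $x=\nabla\varphi^*(\eta)$, then
$$
x-\tau v(x)=\sum_iw_i(\pi_i-\tau\pi_iq_i)a_i.\tag{4.3}
$$
For $\tau\le1$ all the coefficients $\pi_i-\tau\pi_iq_i$ lie in $(0,1)$, so this point is interior to $Z$. ∎

The constant $L=1$ cannot be lowered. Indeed, $\partial_1^2F/\partial_1^2\varphi^*\to1$ along $\eta=(-\frac54 2^j,0)$.

### 4.2 The lower bound

Fix $\bar\tau\in(0,1)$ and set
$$
\Gamma=\max\Big\{8,\frac1{1-\bar\tau}\Big\},\qquad\delta=\frac1{2(1+\Gamma)}.
$$
In this subsection, positive constants $c,C$ depend only on $\bar\tau$ and $(W_j)$. The next two lemmas concern one step of size $\tau\in(0,\bar\tau]$, which takes the mirror point $\eta$ to $\eta^+$. We assume $\eta_2\ge0$ and write $\Delta=\eta_2^+-\eta_2$.

**Lemma 4.2 (One-step bounds).** *We have $\Delta\ge0$, and $q_p^+\le(1+\Gamma\tau)q_p$ for every $p$.*

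*Proof.* A direct computation gives $\pi_i-\tau\pi_iq_i=\pi(r_i-d_i)$, where
$$
d_i=\log\frac{1+\tau\pi_i}{1-\tau+\tau\pi_i},\qquad0<d_i\le\bar d:=-\log(1-\tau).
$$
The derivative of $d_i$ with respect to $\pi_i$ is at most $-\tau^2/2$. Hence
$$
d_i-d_l\ge\tfrac12\tau^2(\pi_l-\pi_i)\ge0\qquad(i<l).\tag{4.4}
$$
Let $e_i=r_i-r_i^+=\eta_1-\eta_1^+-\theta_i\Delta$. By (4.3),
$$
\sum_iw_i\big[\pi(r_i-d_i)-\pi(r_i-e_i)\big]a_i=0.\tag{4.5}
$$
The mean value theorem turns this into $\sum\omega_i(e_i-d_i)a_i=0$, where $\omega_i/w_i$ is a value of $\pi'$ between $r_i-d_i$ and $r_i^+$. Eliminating $\eta_1-\eta_1^+$ from these two scalar equations gives
$$
\Delta\sum_{i<l}\omega_i\omega_l(\theta_l-\theta_i)^2=\sum_{i<l}\omega_i\omega_l(\theta_l-\theta_i)(d_i-d_l).\tag{4.6}
$$
Every term on the right is nonnegative. Thus $\Delta\ge0$, and $(e_i)$ is nonincreasing.

If $e_p\le\bar d$, then $q_p^+\le q_p\exp(\bar d)\le(1+\Gamma\tau)q_p$. Suppose instead that $e_p>\bar d$. Taking the inner product of (4.5) with $\eta-\eta^+$ yields
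$$
\sum_iw_ie_i\big[\pi(r_i-d_i)-\pi(r_i-e_i)\big]=0.
$$
A term is negative only if $0<e_i<d_i$. This forces $i>p$, and the term then has absolute value at most $w_i\bar d\,\tau q_i$. Since $e_p>\bar d$, it follows that
$$
w_p\big[\pi(r_p-d_p)-\pi_p^+\big]\le\tau\sum_{i>p}w_iq_i.
$$
Adding $w_p[\pi_p-\pi(r_p-d_p)]\le\tau w_pq_p$ and using $q_i\le q_p$ for $i>p$, we get $q_p^+-q_p\le8\tau q_p$. ∎

**Lemma 4.3 (Drift along a pair of sides).** *For all sufficiently large $j$, if $\delta^3\le q_{2j}\le\delta$ and $\eta_2^+\le1/\kappa_j$, then $\Delta\ge c\tau^2/\kappa_j$.*

*Proof.* Put $p=2j$. The hypothesis gives $0\le r_p\le C$. Lemma 4.2 gives $q_p^+\le1/2$, that is, $r_p^+\ge0$.

We claim that $r_p^+\le r_p+1$. Otherwise $e_i<-1$ for all $i\ge p$. Since $r_i\le C-2^{j-1}$ for $i<p$, we would have, for large $j$,
$$
f(x^+)-f(x)\ge W_j\big[\pi(r_p+1)-\pi(r_p)\big]-\sum_{i<p}w_i\pi_i\ge c4^{-j}-C\exp(-2^{j-1})>0.
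$$
This contradicts descent.

Since $0\le\eta_2\le\eta_2^+\le1/\kappa_j$, the following now hold at both $\eta$ and $\eta^+$:
$$
r_p,r_{p+1}\in[0,C],\qquad r_i\le C-2^{j-1}\ \ (i<p),\qquad r_i\ge2^j\ \ (i>p+1).
$$
As $d_i\le C$, we obtain $\omega_p,\omega_{p+1}\in[cW_j,W_j]$, and $\omega_i\le Cw_i\exp(-2^{j-1})$ for all other $i$. Moreover $j^2\exp(-2^{j-1})=o(W_j\kappa_j^2)$. Therefore
$$
\sum_{i<l}\omega_i\omega_l(\theta_l-\theta_i)^2\le\Big(\sum_i\omega_i\Big)\sum_i\omega_i(\theta_i-j)^2\le CW_j^2\kappa_j^2.
$$
Since $r_{p+1}\ge r_p+1$, we have $\pi_{p+1}-\pi_p\ge c$. By (4.4), the term $(p,p+1)$ on the right of (4.6) is at least $cW_j^2\kappa_j\tau^2$. Dividing proves the lemma. ∎

These two lemmas give the main result.

**Theorem 4.4 (Logarithmic lower bound).** *Let $(\varepsilon_k)_{k\ge1}$ be positive and nonincreasing, with $\sum_k\varepsilon_k/k<\infty$. There are weights satisfying (4.1) for which the pair of Lemma 4.1 has the following property. For every $\bar\tau\in(0,1)$ and every $x^{(0)}\in U$ with $\partial_2\varphi(x^{(0)})\ge0$, there is $\bar k$ such that all step sequences in $(0,\bar\tau]$ give*
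$$
f(x^{(k)})-f^\star\ge\varepsilon_k\qquad\text{for all }k\ge\bar k.
$$
*The minimizer of $\varphi$ is one such starting point.*

*Proof.* First take any weights satisfying (4.1). By Lemma 4.2, $\eta_2^{(k)}$ is nonnegative and nondecreasing. Let $j$ be large enough for Lemma 4.3 and for $q_{2j}^{(0)}<\delta^3$. We show that
$$
q_{2j+2}^{(N)}>\tfrac12\quad\Longrightarrow\quad N\ge c\,\kappa_j^{-1/2}.\tag{4.7}
$$

Since $q_{2j}\ge q_{2j+2}$, there is a first index $k_1\le N$ with $q_{2j}^{(k_1)}>\delta$. Let $k_0<k_1$ be the last earlier index with $q_{2j}^{(k_0)}<\delta^3$. Lemma 4.2 gives $q_{2j}^{(k_0+1)}\le\delta^2/2$, and then
$$
\delta<\frac{\delta^2}{2}\exp\Big(\Gamma\sum_{k_0<k<k_1}\tau_k\Big).
$$
These steps therefore sum to at least $1/\Gamma$. By Cauchy–Schwarz, their squares sum to at least $1/(\Gamma^2N)$. Either $\eta_2^{(k_1)}>1/\kappa_j$, or Lemma 4.3 applies to each of these steps. In both cases,
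$$
\eta_2^{(k_1)}\ge\frac{c}{N\kappa_j}.
$$
At time $k_1$ we still have $q_{2j}\le(1+\Gamma)\delta=1/2$, so $r_{2j}\ge0$ and $r_{2j+2}\ge\eta_2$. Applying Lemma 4.2 from time $k_1$ to time $N$ gives
$$
\frac12<q_{2j+2}^{(N)}\le\exp\Big(\Gamma N-\frac c{N\kappa_j}\Big).
$$
This proves (4.7).

Set $N_j=\lceil\exp(2^j/20)\rceil$ for $j\in\mathbb Z$. Since $N_j=o(\kappa_j^{-1/2})$, it follows from (4.7) that, for large $j$,
$$
f(x^{(k)})\ge w_{2j+2}\,\pi_{2j+2}^{(k)}\ge\tfrac12W_{j+1}\qquad\text{for all }k\le N_j.\tag{4.8}
$$

It remains to choose the weights. For large $j$, the sum of $\varepsilon_k/k$ over $N_{j-1}<k\le N_j$ is at least an absolute constant times $2^j\varepsilon_{N_j}$. Hence $\sum_{j\ge1}2^j\varepsilon_{N_j}<\infty$. Define
$$
u_j=4^{-j}+2\varepsilon_{N_{j-2}},\qquad W_j=\sum_{l\ge j}(4/3)^{l-j}u_l.
$$
Then $W_j=u_j+\frac43W_{j+1}$ and $\sum2^jW_j\le3\sum2^ju_j<\infty$, so (4.1) holds. For $N_{j-1}<k\le N_j$ with $j$ large, (4.8) gives $f(x^{(k)})\ge\varepsilon_{N_{j-1}}\ge\varepsilon_k$. ∎

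The same pair is $L$-admissible for every $L>1$. For any such $L$, the theorem covers the whole range $0<\tau_k\le1/L$.

### 4.3 A matching upper bound

Let $(f,\varphi)$ now be any two-sided $L$-admissible pair on $\mathbb R^n$ with $H\succeq\mu I$, $\mu>0$. Let $S_t$ be the flow of $\dot x=-v(x)$, and put $\lambda=(n+2)L$. We combine the Lyapunov function of [1] with the classical propagation of local errors for Euler's method. The estimates needed near the boundary are the following.

**Lemma 4.5 (Growth along the flow).** *The flow exists for all $t\ge0$. For each closed ball $\mathcal K\subset U$ there is $C_0$ such that, for $y\in\mathcal K$ and $x=S_t(y)$, each of*
$$
\|H(x)\|,\qquad\langle v(x),H(x)v(x)\rangle,\qquad\|J(x)v(x)\|,\qquad\|DS_t(y)^{-1}\|
$$
*is at most $C_0e^{\lambda t}$.*

*Proof.* Along a trajectory, (2.2) and convexity give $\dot H=HJ-\nabla^2f\preceq LH$. Thus $H(t)\preceq e^{Lt}H(0)$. The matrix $P=LH-\dot H$ is positive semidefinite, and strong convexity gives
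$$
\int_0^t\operatorname{tr}(H^{-1}P)=nLt-\log\frac{\det H(t)}{\det H(0)}\le nLt+C.
$$
Let $\dot h=-Jh$ and $V=\langle h,Hh\rangle$. Then $\dot V=LV-\langle h,Ph\rangle-2\langle h,HJh\rangle$, so
$$
-\big(L+\operatorname{tr}(H^{-1}P)\big)V\le\dot V\le3LV.
$$
The lower bound gives $V(t)\ge ce^{-(n+1)Lt}V(0)$. Hence $\|h(t)\|^2\ge ce^{-\lambda t}\|h(0)\|^2$, which bounds $DS_t(y)^{-1}$. The upper bound applies to $h=v(x(t))$ and bounds $\langle v,Hv\rangle$. It also bounds $Jv$, because $\mu\|Jv\|^2\le L^2\langle v,Hv\rangle$.

In particular, $\dot x=-v$ and $\frac{d}{dt}\nabla\varphi(x)=-Hv$ are bounded on bounded time intervals. By essential smoothness, the trajectory cannot leave $U$ in finite time. ∎

**Theorem 4.6.** *Let $(f,\varphi)$ be two-sided and $L$-admissible, with $\varphi$ strongly convex. For every $x^{(0)}\in U$ and all sufficiently small $\gamma>0$, the steps $\tau_k=\gamma/(k+1)$ give*
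$$
\sum_{k\ge1}\frac{f(x^{(k)})-f^\star}{k}<\infty,\qquad f(x^{(k)})-f^\star=o\Big(\frac1{\log k}\Big).
$$

*Proof.* Let $\mathcal K\subset U$ be a closed ball with center $x^{(0)}$ and radius $2R$. Put $t_k=\sum_{l<k}\tau_l$ and $\delta_k=\tau_k^2e^{2\lambda t_{k+1}}$. If $\gamma\le1/(4\lambda)$, then
$$
\sum_k\delta_k\le\sqrt e\,\gamma^2\sum_k(k+1)^{-3/2}\le5\gamma^2.
$$
We also require $5C_0^2\gamma^2\le R$.

We show by induction that $x^{(k)}=S_{t_k}(y_k)$ for some $y_k$ with $\|y_k-x^{(0)}\|\le C_0^2\sum_{l<k}\delta_l$. Trajectories satisfy $\ddot x=Jv$. So the local error $z=x^{(k+1)}-S_{t_{k+1}}(y_k)$ has norm at most $C_0\tau_k^2e^{\lambda t_{k+1}}$. By Peano's theorem, we may follow a solution of
$$
y'(\sigma)=DS_{t_{k+1}}(y(\sigma))^{-1}z,\qquad y(0)=y_k.
$$
Its speed in $\mathcal K$ is at most $C_0^2\delta_k$, so it stays in $\mathcal K$ for $\sigma\in[0,1]$. Its image under $S_{t_{k+1}}$ is the segment from $S_{\tau_k}(x^{(k)})$ to $x^{(k+1)}$. Taking $y_{k+1}=y(1)$ completes the induction.

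Let $\mathcal E(x)=D_\varphi(x^\star\|x)$, so that $\nabla\mathcal E(x)=H(x)(x-x^\star)$. Along the flow,
$$
\dot{\mathcal E}=-\langle\nabla f,x-x^\star\rangle\le-(f-f^\star),\qquad\dot f=-\langle v,Hv\rangle.
$$
On $S_t(\mathcal K)$ we therefore have $\frac\mu2\|x-x^\star\|^2\le\max_{\mathcal K}\mathcal E$, and so $\|\nabla\mathcal E\|\le Ce^{\lambda t}$. Follow the flow from $x^{(k)}$ for time $\tau_k$, and then the segment above. This gives
$$
\mathcal E(x^{(k+1)})\le\mathcal E(x^{(k)})-\tau_k\big(f(x^{(k)})-f^\star\big)+C\delta_k.
$$
Summing proves the first claim. The gaps are nonincreasing by Lemma 2.2, so the second claim follows by summing over the indices between $\sqrt k$ and $k$. ∎

**Corollary 4.7 (Exact threshold).** *For a positive nonincreasing sequence $(\varepsilon_k)$, the following are equivalent.*

1. $\sum_k\varepsilon_k/k<\infty$.
2. *There are a two-sided $L$-admissible pair with strongly convex potential and a starting point such that every positive step sequence with $\sup_k\tau_k<1/L$ gives $f(x^{(k)})-f^\star\ge\varepsilon_k$ for all large $k$.*

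*Proof.* Combine Theorems 4.4 and 4.6. ∎

## 5 Application to Poisson inverse problems

We return to (1.1). As in [12], we assume $y>0$ and that $A$ has no zero row or column. After rescaling the variables, $A$ has unit column sums, and the potential of [12] becomes $\varphi_0(x)=\sum_i(x_i\log x_i-x_i)$ up to a linear term.

Write $X=\operatorname{diag}(x)$ and $c(x)=\nabla f(x)=\mathbf 1-A^\top(y/Ax)$. All entries of $c$ are less than $1$. By [12, Lemma 3.3] and continuity,
$$
M(x):=X^{1/2}\nabla^2f(x)X^{1/2}+\operatorname{diag}c(x)\preceq I\qquad(x\ge0,\ Ax>0).\tag{5.1}
$$

**Assumption 5.1.** There is $\bar x\in\mathbb R^n_+$ with $A\bar x>0$ and $\bar x_1=\bar x_2=0$ such that, with $\bar c=c(\bar x)$:

- $\bar c_1<0$;
- for each $i\ge2$, either $\bar x_i>0$ and $\bar c_i=0$, or $\bar x_i=0$ and $\bar c_i>0$;
- the columns of $A$ indexed by the support of $\bar x$ are linearly independent.

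Thus $\bar x$ is a nondegenerate minimizer on the facet $x_1=0$, but not a minimizer on the orthant. A noiseless three-pixel example is
$$
A=\frac14\begin{pmatrix}3&0&1\\1&1&2\\0&3&1\end{pmatrix},\qquad y=(10,6,4),\qquad\bar x=(0,0,20),\qquad\bar c=\Big(-\frac{13}{20},\frac14,0\Big).
$$
Its unique minimizer is $(12,4,4)$, so $\bar x$ erases the brightest pixel.

### 5.1 A perturbation of the entropy

Fix $\epsilon\in(0,1)$. Since $0<\bar c_2<1$, we can choose $\sigma\in(0,1)$ and $K>0$ with
$$
(1+\sigma)\bar c_2<\bar c_1+K\bar c_2<1.\tag{5.2}
$$
The first row of $M(\bar x)$ is $(\bar c_1,0,\dots,0)$. By (5.1), every sufficiently small ball $\Omega$ about $\bar x$ therefore satisfies, on $\overline\Omega\cap\mathbb R^n_+$,
$$
Ax>0,\qquad c_2>0,\qquad M+\operatorname{diag}(Kc_2,0,\dots,0)\preceq(1+\epsilon/4)I.\tag{5.3}
$$
The perturbation has three ingredients.

*A cutoff.* Let $\zeta:\mathbb R^n\to[0,1]$ be smooth, compactly supported in $\Omega$, and equal to $1$ near $\bar x$.

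*A profile.* Let $R$ be smooth on $[0,\infty)$, with $0<R'\le1$, $R(r)=r$ for $r\le1$, and $R(r)=2-1/r$ for $r\ge4$. Put $h(r)=R(r)/r$ and $\Xi(r)=\int_0^rh$.

*A sawtooth.* Let $T$ be a large integer. For each integer $N\ge T$, divide $[-N-1,-N]$ into $N$ equal intervals. Inside each, place a triangular tooth with a steep rising side and a falling side of slope $-K$. Take the rising side, the margins and a mollification scale to be small fixed multiples of $N^{-3}$. After mollification, the slope is $-K$ except on closed intervals of total length at most $N^{-3}$ per tooth. This defines a smooth function $\chi$, zero on $[-T,\infty)$, with
$$
0\le\chi\le K/T,\qquad\chi'\ge-K,\qquad|\chi^{(l)}(t)|\le C|t|^9\quad(l\le3),\tag{5.4}
$$
where $C$ does not depend on $T$. Moreover, $\chi'=-K$ outside a closed set $\mathcal B$, and the measure of $\mathcal B\cap(-\infty,-N]$ tends to $0$ as $N\to\infty$.

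With $\xi=x_2^{1+\sigma}$, define
$$
\varphi=\varphi_0+\psi,\qquad\psi(x)=\zeta(x)\,\chi(\log x_2)\,\xi\,\Xi(x_1/\xi),\tag{5.5}
$$
extended by continuity to $\mathbb R^n_+$. This potential is $\mathcal C^\infty$ on $\mathbb R^n_{++}$ and equals $\varphi_0$ outside $\Omega$.

**Lemma 5.2 (Admissibility).** *For large $T$, the pair $(f,\varphi)$ is $(1+\epsilon)$-admissible, and*
$$
(1-\epsilon)\nabla^2\varphi_0\preceq\nabla^2\varphi\preceq(1+\epsilon)\nabla^2\varphi_0\quad\text{on }\mathbb R^n_{++}.\tag{5.6}
$$

The proof is in Appendix A.2. By (5.6), $D_\varphi$ lies between $1-\epsilon$ and $1+\epsilon$ times the Kullback–Leibler divergence.

### 5.2 Convergence to a non-minimizer

**Theorem 5.3.** *Suppose Assumption 5.1 holds, and let $\epsilon\in(0,1)$. There is a potential $\varphi$ satisfying (5.6) such that $(f,\varphi)$ is $(1+\epsilon)$-admissible and the following holds. For every constant step $\tau\in(0,1/(1+\epsilon)]$, R-BPG converges linearly to the non-minimizer $\bar x$ from a set of starting points of positive Lebesgue measure.*

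*Proof.* Take the potential of Lemma 5.2 and write $v=X\nu$. Consider points near $\bar x$ with
$$
x_1<x_2^{1+\sigma},\qquad\log x_2\notin\mathcal B.\tag{5.7}
$$
Around such a point, $\psi=x_1(\text{const}-K\log x_2)$. With $q=x_1/x_2$, solving $Hv=c$ gives
$$
\nu_2=\frac{c_2+Kqc_1}{1+K(1-K)q},\qquad\nu_1=c_1+K\nu_2,\qquad\nu_i=c_i\quad(i\ge3).
$$
In the coordinates $z=(q,x_2,\dots,x_n)$, these formulas define a map $\mathcal T$ by
$$
q^+=q\,\frac{1-\tau\nu_1}{1-\tau\nu_2},\qquad x_i^+=x_i(1-\tau\nu_i)\quad(i\ge2).
$$
This map is analytic on a full neighborhood of its fixed point $\bar z=(0,\bar x_2,\dots,\bar x_n)$. It agrees with R-BPG wherever (5.7) holds.

The Jacobian of $\mathcal T$ at $\bar z$ is block triangular. Its diagonal blocks are:

- the number $(1-\tau(\bar c_1+K\bar c_2))/(1-\tau\bar c_2)$;
- the numbers $1-\tau\bar c_i$, for $i\ge2$ with $\bar x_i=0$;
- a matrix similar to $I-\tau M_{\mathcal S\mathcal S}(\bar x)$, where $\mathcal S$ is the support of $\bar x$.

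Assumption 5.1 and (5.1) give $0\prec M_{\mathcal S\mathcal S}(\bar x)\preceq I$. Together with (5.2), this puts all eigenvalues in $(0,1)$. So $\mathcal T$ is a contraction on a small closed ball $\mathcal V$ about $\bar z$, in a suitable norm.

Shrink $\mathcal V$ so that $\nu_1\ge(1+\sigma)\nu_2$, $\nu_2\ge\bar c_2/2$ and all $\tau\nu_i<1$ on it. Then $\mathcal T$ preserves positivity. It also preserves the first condition in (5.7), since $1-\tau\nu_1\le(1-\tau\nu_2)^{1+\sigma}$. It remains to find orbits that avoid $\mathcal B$.

Fix positive $x_3,\dots,x_n$ close to $\bar x_3,\dots,\bar x_n$. Take $N$ large and $0<q<e^{-\sigma(N+1)}$. For $t\in I_N=[-N-1,-N]$, start from $z(t)=(q,e^t,x_3,\dots,x_n)\in\mathcal V$. After $k$ applications of $\mathcal T$, the value of $\log x_2$ is
$$
t_k(t)=t+\sum_{l<k}\log\big(1-\tau\nu_2(\mathcal T^lz(t))\big).
$$
The derivatives of $\mathcal T^l$ decay geometrically. Hence $|t_k'(t)-1|\le Ce^{-N}\le1/2$, uniformly in $k$.

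The intervals $t_k(I_N)$ thus have length at most $3/2$, and they lie in $(-\infty,-N]$. Since $t_{k+1}\le t_k-\tau\bar c_2/2$, each real number belongs to at most $1+3/(\tau\bar c_2)$ of them. Consequently,
$$
\big|\{t\in I_N:t_k(t)\in\mathcal B\text{ for some }k\}\big|\le2\Big(1+\frac3{\tau\bar c_2}\Big)\big|\mathcal B\cap(-\infty,-N]\big|<\frac12
$$
for large $N$. For every other $t\in I_N$, the orbit of $\mathcal T$ is an orbit of R-BPG and converges linearly to $\bar x$. The bounds are uniform in $q,x_3,\dots,x_n$, so Fubini's theorem concludes the proof. ∎

## 6 Conclusion and discussions

Under the general assumptions of [12], descent cannot be strengthened to convergence to the optimal value. For strongly convex potentials with two-sided smoothness and $g=0$, decreasing steps restore convergence. The best worst-case rate for steps with $\sup_k\tau_k<1/L$ is then logarithmic, with the exact threshold of Corollary 4.7. The $\mathcal O(1/k)$ theorem of [12] for Poisson problems also depends on the exact form of the entropy: closeness of the Hessians and of the smoothness constants does not preserve it.

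Several questions remain. We do not know whether Theorem 4.6 extends to the one-sided condition (1.2) or to nonzero regularizers. In Theorem 5.3 we verify only the one-sided condition, and the starting points that we exhibit lie near $\bar x$. Finally, all our potentials are nonseparable, so the case of a separable potential with a general convex regularizer is not settled here.

## Appendix A. Proofs

### A.1 Proof of Lemma 3.1

*Hessian.* Describe a tangent vector $(ds,du)$ by $X=4\,ds/s$ and $Y=du/u$. Differentiating (3.1) twice gives the positive definite quadratic form
$$
u\big[aX^2+Y^2+b(X-Y)^2\big],\qquad a=\frac s{16u}+\frac{3\rho^2}{4w}.
$$
Since $df=uY$, the coordinates $(\alpha,\beta)$ of $v$ solve $a\alpha=b(\beta-\alpha)=1-\beta$. This is the stated formula. Using $w^2+\rho^2=1$, we get
$$
\alpha\le\frac1{1+a}\le\frac43w,\qquad\gamma\le\frac1{1+b}\le w^2,\qquad\beta\le\frac73w.\tag{A.1}
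$$

*Legendre property.* The potential is continuous on its closed convex domain. The derivative $\partial_u\varphi=\log u-1/w$ tends to $-\infty$ at every boundary point with $u=s^4$, including the origin. The derivative $\partial_s\varphi=\log s+4Q$ tends to $-\infty$ at the other boundary points. Also $\varphi\ge u\log u-2u-1$ and $s\le u^{1/4}$. So $\varphi$ is supercoercive, and $\operatorname{dom}\varphi^*=\mathbb R^2$.

*Smoothness.* At a fixed point of $U$, use the norm $\max\{|X|,|Y|,|X-Y|/w\}$. We have $d\log\rho=X-Y$ and $d\log w=-\rho^2(X-Y)/w^2$. Along a vector of norm at most $1$, this gives $|d\log a|\le2/w$ and $|d\log b|\le3/w$. Differentiating the probability vector $(\alpha,\gamma,1-\beta)$ then yields
$$
|d\alpha|\le5\alpha/w,\qquad|d\gamma|\le5\gamma/w,\qquad|d\beta|\le3\beta/w.
$$
The image of this vector under $J$ has coordinates $X'=\alpha X/4+d\alpha$ and $Y'=\beta Y+d\beta$. By (A.1),
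$$
|X'|\le\frac14+\frac{20}3,\qquad|Y'|\le1+7,\qquad\frac{|X'-Y'|}{w}\le\frac13+\frac73+5.
$$
So $J$ has norm at most $8$, and its eigenvalues lie in $[-8,8]$.

*Feasibility.* For $\tau\le1/8$, both $s^+$ and $u^+$ are positive. By (A.1),
$$
\log(\rho^+/\rho)\le\tau\gamma+\tau^2\beta^2<w^2/2\le-\log\rho.
$$
Hence $\rho^+<1$, and the new point lies in $U$. ∎

### A.2 Proof of Lemma 5.2

Away from the support of $\psi$, the required inequalities follow from (5.1) and $c_i<1$. We therefore work on $\Omega\cap\mathbb R^n_{++}\cap\{x_2\le e^{-T}\}$.

The symbol $o(1)$ denotes a quantity that tends to $0$ uniformly as $T\to\infty$. We write $\Lambda$ for any bound of the form $C|\log x_2|^C$. A quantity is *negligible* if it is $\mathcal O(x_2^\theta)$ for some $\theta>0$. All these constants are independent of $T$. A negligible quantity is $o(1)$, and it remains negligible after multiplication by $\Lambda$. Subscripts on $\psi$ denote partial derivatives, and $r=x_1/\xi$.

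*Derivatives of $\psi$.* We have $(r\frac d{dr})^l\Xi=\mathcal O(\min\{r,1\})$ for $l\ge1$, and $\Xi\le\Lambda\min\{r,1\}$. With (5.4), this gives, for multi-indices $|\alpha|\le3$,
$$
|x^\alpha\partial^\alpha\psi|\le\Lambda\min\{x_1,\xi\}\prod_{i\ge3}x_i^{\alpha_i}.
$$
The minimum is at most both $\xi$ and $\sqrt{x_1\xi}$. The following quantities are therefore negligible:
$$
\sqrt{x_ix_j}\,\psi_{ij}\ \text{ and }\ \sqrt{x_ix_j}\,x_l\psi_{ijl}\quad\text{for }(i,j)\ne(1,1),\qquad x_j\psi_{ij}\quad\text{for }i\ge2.\tag{A.2}
$$
For the other derivatives, start from $\psi_1=\zeta\chi h+(\partial_1\zeta)\chi\xi\Xi$. The functions $h$, $rh'$ and $r^2h''$ are bounded, while $x_1h$ and $x_1rh'$ are $\mathcal O(\xi)$. Up to negligible terms,
$$
x_1\psi_{11}=\zeta\chi\,rh',\qquad x_1^2\psi_{111}=\zeta\chi\,r^2h''.\tag{A.3}
$$
Since $\chi=o(1)$, we also have
$$
x_2\psi_{12}=\zeta\chi'h+o(1),\qquad x_1x_2\psi_{112}=\zeta\chi'\,rh'+o(1),\tag{A.4}
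$$
and both $x_j\psi_{1j}$ and $x_1x_j\psi_{11j}$ are $o(1)$ for $j\ge3$.

*Legendre property.* By (A.2) and (A.3), $X^{1/2}HX^{1/2}=I+o(1)$, which proves (5.6). The function $\varphi-(1-\epsilon)\varphi_0$ is convex and continuous on the orthant. Hence $\varphi$, like $\varphi_0$, has directional derivative $-\infty$ from every boundary point toward the interior. It is therefore Legendre [14, Lemma 26.2]. Since $\psi$ is bounded, $\operatorname{dom}\varphi^*=\mathbb R^n$. The function $f$ is coercive on the orthant and attains its minimum there.

*Feasibility.* With $v=X\nu$, the equation $Hv=c$ reads
$$
\nu_i+\sum_jx_j\psi_{ij}\nu_j=c_i.
$$
The first row gives $|\nu_1|\le\Lambda(1+\max_{j\ge2}|\nu_j|)$. In the other rows, all coefficients of the sum are negligible. For large $T$, it follows that $\|\nu\|\le\Lambda$ and that $\nu_i-c_i$ is negligible for $i\ge2$. Returning to the first row, we find
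$$
\nu_1=c_1-\frac{c_2\,\zeta\chi'h}{1+\zeta\chi\,rh'}+o(1)\le c_1+Kc_2+o(1),\tag{A.5}
$$
where we used $\chi'\ge-K$, $0<h\le1$ and $c_2>0$. By (5.3), $c_1+Kc_2\le1+\epsilon/4$. So all $\nu_i<1+\epsilon$, and $x-\tau v(x)>0$ for $\tau\le1/(1+\epsilon)$.

*Smoothness.* Let $G=X^{1/2}\nabla^3\psi[v]X^{1/2}$. Then
$$
X^{1/2}\big(\nabla^2f-\nabla^3\varphi[v]\big)X^{1/2}=M+\operatorname{diag}(\nu-c)-G.\tag{A.6}
$$
By (A.2), every entry of $\operatorname{diag}(\nu-c)-G$ is negligible except the first diagonal entry. By (A.3)–(A.5), that entry equals $-c_2\zeta\chi'\Theta+o(1)$, where
$$
\Theta=rh'+h\,\frac{1-\zeta\chi\,r^2h''}{1+\zeta\chi\,rh'}=R'+\mathcal O\Big(\chi\,h\,\big(|rh'|+|r^2h''|\big)\Big).
$$
Now $h(|rh'|+|r^2h''|)\le CR'$. Indeed, $R'$ is bounded below on $[0,4]$, and both sides have order $r^{-2}$ for $r\ge4$. Thus $\Theta=(1+o(1))R'$ lies in $[0,1+o(1)]$. Although $\chi'$ is not bounded above, the first diagonal entry is therefore at most $Kc_2+o(1)$.

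By (5.3), the matrix (A.6) is $\preceq(1+\epsilon/4+o(1))I$. For large $T$ this is $\preceq(1+\epsilon)X^{1/2}HX^{1/2}$, which is (1.2) with $L=1+\epsilon$. ∎
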